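# Online Dual Query: Private Synthetic Data That Is Accurate on Every Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DualQuery algorithm of Gaboardi, Gallego Arias, Hsu, Roth and Wu builds private synthetic data with the help of a non-private solver. It reads all $n$ records in advance, and its error decays as $n^{-1/3}$. We obtain the near-optimal rate $n^{-1/2}$ without advance access to the data. Our algorithm publishes each synthetic record before the corresponding real record arrives, and never revises it. For $k$ linear queries over a universe $\mathcal X$, every window $I$ of the synthetic stream matches the same window of the real stream to within $\tilde O(\log^{1/4}|\mathcal X|\,\log^{3/4}k/\sqrt{\varepsilon|I|})$, even if the stream is chosen adaptively. Up to logarithmic factors in $k$ and $n$, this is the best that an inefficient offline algorithm can guarantee on a single window. We use the same kind of solver as DualQuery, about as often, and privacy does not depend on the solver being correct. A second construction gives the near-optimal rate under pure privacy.

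## 1 Introduction

Sensitive data often arrives over time, as hospital admissions and product ratings do. Its users ask about last week as well as last year, and they act on figures as soon as they are published. A synthetic version of such data should therefore grow alongside the real data, keep its published records unchanged, and be accurate over any period.

For a fixed database, private multiplicative weights [HR10] has essentially optimal error, but it takes time linear in the size of the data universe. DualQuery [GGHRW14] avoids this cost by giving the hard step to a solver, which looks for one record that scores well on a list of queries. The lists are themselves private, so the solver need not be trusted. Write
$$\gamma=\frac{\sqrt{\log|\mathcal X|\,\log(1/\delta)}\;\log^{3/2}k}{\varepsilon n}.$$
The main theorem of [GGHRW14] gives $(\varepsilon,\delta)$-privacy and error $\alpha=\tilde O(\gamma^{1/3})$ with $O(\log k/\alpha^2)$ solver calls. The DQRS algorithm of Vietri et al. [VTBSW20] improves the error to $\tilde O(\gamma^{2/5})$. Here $\tilde O$ hides polylogarithmic factors in $n$, $1/\delta$ and the inverse failure probability.

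We present PinQuery, which strengthens this theorem in three ways.

1. Its error on the whole database is $\alpha=\tilde O(\gamma^{1/2})$.
2. It is online. The $i$th synthetic record is fixed before the $i$th real record is seen, and real records may depend on everything published earlier.
3. The bound holds simultaneously for all windows $I$ of consecutive positions, with $|I|$ in place of $n$ in $\gamma$.

PinQuery makes $\tilde O(\log k/\alpha^2)$ solver calls. Each involves $\tilde O(\log|\mathcal X|/\alpha^2)$ queries and needs only additive accuracy $\Theta(\alpha)$. These match the demands of DualQuery up to the hidden factors.

The obvious online method runs an optimal offline algorithm on consecutive blocks and publishes each result one block late. The errors of the blocks can add up, and balancing them against the delay gives only the rate $n^{-1/3}$. We know of no earlier algorithm for general linear queries, efficient or not, that reaches $n^{-1/2}$ without revising its output.

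We also give a general reduction that makes any offline mechanism with square-root error online, at the cost of further logarithmic factors. It yields $\varepsilon$-privacy with error $\sqrt{\log|\mathcal X|/(\varepsilon|I|)}\cdot\mathrm{polylog}(kn)$ on every window.

### Related work

The game formulation of query release is due to Hsu, Roth and Ullman [HRU13]. Besides DQRS, Vietri et al. [VTBSW20] give two solver-based algorithms with rate $n^{-1/2}$ on $\{0,1\}^d$. FEM uses a stronger solver and has dimension factor $d^{3/4}$. The variant sepFEM needs a separator set and has factor $d^{5/8}$ when that set has size $O(d)$. Our factor is $d^{1/4}$. Ghazi et al. [GGKKKM26] obtain optimal rates efficiently for workloads of bounded treewidth.

For a fixed database, a square-root rate can also be assembled from boosting for queries [DRV10] and the projection mechanism [NTZ13], as Dwork, Nikolov and Talwar [DNT14] do for marginals. We therefore regard the online guarantee as the main contribution. Under pure privacy, the offline square-root rate was proved by Fitzsimons [Fit26]. Zou [Zou26] gives such a rate in time polynomial in $|\mathcal X|$.

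Privacy under continual observation began with [DNPR10, CSS11], and adaptive streams were formalized in [JRSS23]. Algorithms for growing databases [CKLT18] and for online synthetic data in Wasserstein distance [HVZ24] may replace their synthetic database as time passes. Bun et al. [BGNZ24] do require consistency over time. They study particular query classes for a fixed population that acquires new attributes.

Several of our tools are borrowed. Best-responding to accumulated error is Blackwell's strategy [Bla56], and our weighting of time scales follows [BM07, DGS15]. Sampling queries and taking a union bound over short synopses comes from [DRV10], and averaging over random synopses comes from [SFBL98]. Measuring noise by its effect on individual records is as in [NTZ13]. Paying only for positive threshold tests is the sparse vector idea [DNRRV09], in the form used by Cohen and Lyu [CL23]. The new ingredients are the pinning argument of Lemma 4.5 and the induction across scales in Theorem 6.1.

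## 2 Differential privacy background

Let $\mathcal X$ be finite, and let $\mathcal Q$ be a set of $k$ queries $q:\mathcal X\to[0,1]$. For a sequence of records $S$, $q(S)$ is the average of $q$ over $S$. By at most doubling $k$, we assume that $1-q\in\mathcal Q$ whenever $q\in\mathcal Q$.

An *online generator* publishes $\hat x_i\in\mathcal X$ and then receives $x_i\in\mathcal X$, for $i=1,\dots,n$. For an interval $I\subseteq[n]$, called a *window*, $D_I$ and $\hat D_I$ are the real and synthetic records in $I$. The *transcript* is everything the generator publishes, including its messages to the solver.

**Definition 2.1** ([DMNS06, JRSS23]). Let an adversary choose the records while watching the transcript. At one position of its choice it submits two records, and a hidden bit decides which is used. The generator is *$(\varepsilon,\delta)$-private* if, for every adversary, the two resulting laws of the transcript satisfy $\Pr_0[S]\le e^\varepsilon\Pr_1[S]+\delta$ for all events $S$, and likewise with $0$ and $1$ exchanged.

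For streams fixed in advance, this is ordinary differential privacy. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. We use the following accounting lemma, a version of the target-charging principle of [CL23].

**Lemma 2.2.** *Let $\lambda=2\ln(1/\delta)/\varepsilon$. Consider two laws for a sequence of releases of bounded length. Suppose that, given any common prefix, the next release is one of the following.*

- *A variable with the same distribution under both laws. Its charge is $0$.*
- *A Gaussian vector with covariance $\sigma^2\mathrm{Id}$ whose two means differ by $v$. Its charge is $\|v\|_2^2/\sigma^2$.*
- *A bit $Y$ whose two log-odds differ by $u$, with $\lambda|u|\le1/10$. Its charge is $3u^2Y$.*

*If the total charge never exceeds $\varepsilon^2/(4\ln(1/\delta))$, the laws satisfy the inequalities of Definition 2.1.*

*Proof.* Note that $\lambda\ge1$. Let $\ell$ be the conditional log-likelihood ratio of one release, and $c$ its charge. We claim that $\mathbb E_0\,e^{\lambda\ell-\lambda^2c}\le1$.

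For a Gaussian, $\mathbb E_0\,e^{\lambda\ell}=e^{\lambda(\lambda+1)c/2}\le e^{\lambda^2c}$. For a bit with $\Pr_0[Y=1]=p$, we have $\ell=uY+\ln(1+p(e^{-u}-1))$. Put $z=\lambda|u|$. The expectation is
$$\big(1+p(e^{\lambda u-3z^2}-1)\big)\big(1+p(e^{-u}-1)\big)^\lambda\le\exp\Big(p\big[e^{\lambda u-3z^2}-1+\lambda(e^{-u}-1)\big]\Big).$$
Since $e^v-1\le v+v^2$ for $|v|\le1$, the bracket is at most $-3z^2+(1.3z)^2+z^2\le0$.

By iterated expectation, the total log-likelihood ratio $\mathcal L$ has $\mathbb E_0\,e^{\lambda\mathcal L}\le1/\delta$. Hence $\Pr_0[\mathcal L>\varepsilon]\le e^{-\lambda\varepsilon}/\delta=\delta$. This gives one inequality, and the other is symmetric. ∎

We also use the *tree counter* [DNPR10, CSS11]. After its $a$th input, it publishes a *piece*: the sum of the last $2^j$ inputs plus fresh Gaussian noise, where $2^j$ is the largest power of two dividing $a$. It estimates the running total by adding the pieces given by the binary expansion of $a$. With at most $n$ inputs, each estimate uses at most $1+\log_2n$ pieces, and each input enters at most that many.

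## 3 The online query release game

### Game definition

Cut the stream into $T=\lfloor n/b\rfloor$ batches $D_1,\dots,D_T$ of $b$ records. In round $t$, the query player announces weights $w\in\mathbb R^{\mathcal Q}$. The data player answers with a record $z_t$, which becomes the synthetic record for all $b$ positions of the batch. Then $D_t$ arrives, and query $q$ receives the payoff
$$g_t(q)=q(D_t)-q(z_t)\in[-1,1].$$
Positions after the last batch are filled with an arbitrary fixed record. Our goal is to keep $\sum_tg_t(q)$ small over every interval of rounds.

The data player is the solver. It has *tolerance* $\tau$ if it always maximizes $\sum_qw_qq(x)$ over $\mathcal X$ to within $\tau\|w\|_1$. A negative weight amounts to a positive weight on the negated query, so this is the best-response problem of DualQuery. An average over records is at most the maximum, so whatever batch arrives,
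$$\langle w,g_t\rangle\le\tau\|w\|_1.\tag{1}$$

### Solving the game

We first describe the idea informally. Without privacy, the query player would run multiplicative weights. With privacy, it can afford to follow only a small sample of queries. The difficulty is that the weight can keep moving to new queries, and each replacement of the sample costs privacy.

We instead give every query *alarms* at random heights, with exponentially more alarms higher up. When a query's accumulated error reaches an alarm, we place a *pin* there. From then on, the pin pulls the error toward the value it had when the pin was placed. By (1), the total squared displacement of the pins stays small.

A query whose error has climbed a long way has passed alarms at well-separated heights. Its error cannot be near all of those heights at once, even if it falls back. So large past errors force a large present displacement. The displacement bound then limits both the errors and the number of pins ever placed, and the latter governs the privacy cost.

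## 4 Online dual query release

Let $\beta\in(0,1)$ be the failure probability, and set
$$\Lambda=\lceil2\ln(4n/\beta)\rceil,\qquad J=\Lambda+\lceil\ln k\rceil,\qquad H=\Lambda+\lceil\ln(|\mathcal X|/\delta)\rceil,$$
$$b=\left\lceil\frac{220\,\Lambda\sqrt{HJ\ln(1/\delta)}}{\varepsilon}\right\rceil,\qquad n_0=b\Lambda J.$$
The *scales* are the numbers $P\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$ with $P<2T/J$. Note that $\Lambda\ge\max(3,1+\log_2n)$, that every scale is at most $T$, and that there are at most $\min(\Lambda,n)$ scales.

Each scale has its own query player, with parameters
$$\Delta=10^6\sqrt{\Lambda P},\qquad m=4000HP,\qquad\eta_P=\tfrac1{10}\sqrt{\Lambda/P}.$$
This player groups the rounds into *phases* of $P$ rounds, and the phases into *epochs* of $J$ phases. The last phase and epoch may be incomplete. It keeps the secret values
$$e_q=\frac1\Delta\sum_t g_t(q),$$
where the sum is over the completed rounds of the current epoch.

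**Algorithm 1: the query player at scale $P$.**

- **Start** of the $j$th phase of an epoch. Discard all alarms, pins and counters. Set $\theta=\ln k+3j$. Give each query $m$ alarms, with independent public heights distributed as $\theta-\mathrm{Exp}(1)$. Run Check.
- **Check.** Test the alarms that have not yet rung, in a fixed order, as long as fewer than $3m$ have rung in this phase. An alarm of $q$ at height $y$ *rings* if $e_q+\nu\ge y$, where $\nu$ is fresh logistic noise of scale $1/(100\Lambda)$. Publish each outcome. A ring creates a new pin $i$ with $q_i=q$.
- **Propose.** The *displacement* $s_i$ of pin $i$ is the sum of $g_t(q_i)$ over the rounds since its creation. Let $\tilde s$ be the vector counter's estimate of $s$. If $\|\tilde s\|_1\le m\Delta$, propose $w^P_q=\frac1{m\Delta}\sum_{i:q_i=q}\tilde s_i$. Otherwise propose $w^P=0$.
- **Update** after round $t$.
  1. Feed $(g_t(q_i))_i$ to a vector tree counter, treating inputs from before a pin's creation as zero. Each piece gets independent $N(0,P/\Lambda)$ noise on the pins that exist when it is published, and is zero on later pins.
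  2. Feed the *gain* $\langle w^P,g_t\rangle$ to a scalar tree counter with noise $N(0,1/(4\Lambda^2))$. Write $R_P$ for the total gain in this phase and $\tilde R_P$ for its estimate.
  3. Update every $e_q$ and run Check.

**Algorithm 2: PinQuery.** For $t=1,\dots,T$:

1. Run Start at each scale that begins a phase. Let $a_P$ be the number of completed rounds in the current phase of scale $P$.
2. Collect the proposals and call the solver on
$$w=\sum_P\eta_P\exp\big(\eta_P\tilde R_P-7\eta_P^2a_P\big)\,w^P.$$
3. Publish $b$ copies of its answer $z_t$, receive $D_t$, and run Update at every scale.

### Privacy

**Theorem 4.1.** *PinQuery is $(\varepsilon,\delta)$-private, even if the adversary controls the solver.*

*Proof.* Fix the adversary's coins. A prefix of the transcript determines the pins, proposals, solver inputs and synthetic records so far. It also determines the real records under either value of the hidden bit. The two runs then differ in only one vector $g_{t^*}$, by at most $1/b$ in each coordinate. We add up the charges of Lemma 2.2 at one scale.

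An alarm test has log-odds $100\Lambda(e_q-y)$. These agree in the two runs outside the epoch containing $t^*$. Inside it they differ by at most $u=100\Lambda/(b\Delta)$. Since $\Delta\ge10^6\Lambda$ and $b\ge\lambda$, we have $\lambda u\le1/10$. At most $3mJ$ alarms ring in the epoch, so their total charge is at most $9mJu^2\le HJ\Lambda/b^2$.

At most $\Lambda$ pieces of the vector counter are affected, each by squared norm at most $3m/b^2$. Their charge is at most $12000H\Lambda^2/b^2$.

Since $\|w^P\|_1\le1$, the gain changes by at most $1/b$. The scalar counter therefore has charge at most $4\Lambda^3/b^2$.

Using $\Lambda\le\min(H,J)$ and summing over the scales, the total is at most $12005HJ\Lambda^2/b^2\le\varepsilon^2/(4\ln(1/\delta))$. ∎

### Accuracy

Assume that the solver has tolerance $\tau\le\frac1{15}\sqrt{n_0/n}$. Since $P<2T/J$, this gives $\tau\le\eta_P\le1/10$ at every scale. We bound in turn the counter noise, the gains, the displacements and the errors.

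**Lemma 4.2.** *With probability at least $1-\beta/2$, at every scale and time,*
$$|\tilde R_P-R_P|\le1,\qquad\|\tilde s-s\|_1\le6m\sqrt{\Lambda P},\qquad\max_{x\in\mathcal X}\Big|\sum_i(\tilde s_i-s_i)q_i(x)\Big|\le m\sqrt\Lambda.$$

*Proof.* The error $\tilde R_P-R_P$ is Gaussian with variance at most $1/(4\Lambda)$. It exceeds $1$ in absolute value with probability at most $e^{-\Lambda}$.

Let $Z$ be the noise in one vector piece, and condition on the past. This fixes the pins, of which there are at most $3m$. Union bounds over records and over sign patterns give
$$\Pr\Big[\max_x\Big|\sum_iZ_iq_i(x)\Big|>m/\sqrt\Lambda\Big]\le2|\mathcal X|e^{-m/(6P)}\le2e^{-\Lambda},$$
$$\Pr\Big[\|Z\|_1>6m\sqrt{P/\Lambda}\Big]\le2^{3m}e^{-6m}\le e^{-\Lambda}.$$
Each estimate adds at most $\Lambda$ pieces. There are at most $n^2$ pairs of a scale and a round, and $4n^2e^{-\Lambda}\le\beta/2$. ∎

**Lemma 4.3.** *On the event of Lemma 4.2, $R_P\le11\sqrt{\Lambda P}$ at every scale and time.*

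*Proof.* Give every phase of every scale the potential $\psi=\exp(\eta R-7\eta^2a)$. Here $\eta$ is the parameter of its scale, $R$ is its gain so far, and $a$ is its number of completed rounds. The potential is $1$ before the phase starts and is constant after it ends. There are at most $2n\le e^\Lambda$ phases.

Consider one round, and let $r\in[-1,1]$ denote the gain of a current phase. The solver's input is $\sum\eta\tilde\psi\,w^P$, where $e^{-\eta}\le\tilde\psi/\psi\le e^\eta$. In particular $|\tilde\psi-\psi|\le2\eta\psi$. By (1), summing over the current phases,
$$\sum\eta\psi r\le\sum\eta\tilde\psi r+2\sum\eta^2\psi\le\tau\sum\eta\tilde\psi+2\sum\eta^2\psi\le4\sum\eta^2\psi.$$
The round multiplies each current $\psi$ by
$$e^{\eta r-7\eta^2}\le1+\eta r-7\eta^2+(1.7\eta)^2\le1+\eta r-4\eta^2.$$
So the sum of all potentials never increases, and each is at most $e^\Lambda$. Hence $R\le\Lambda/\eta+7\eta P\le11\sqrt{\Lambda P}$. ∎

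**Lemma 4.4.** *On the event of Lemma 4.2, $\|s\|_2^2\le10^{-4}m\Delta^2$ at every scale and time.*

*Proof.* We use induction within a phase. While the bound holds,
$$\|\tilde s\|_1\le\sqrt{3m}\,\|s\|_2+6m\sqrt{\Lambda P}\le m\Delta,$$
so the proposal is not replaced by zero. New pins have zero displacement. Round $t$ adds $h=(g_t(q_i))_i$ to $s$, which increases $\|s\|_2^2$ by
$$2\langle\tilde s,h\rangle-2\langle\tilde s-s,h\rangle+\|h\|_2^2\le2m\Delta\langle w^P,g_t\rangle+4m\sqrt\Lambda+3m.$$
Summing over the rounds so far and applying Lemma 4.3,
$$\|s\|_2^2\le22m\Delta\sqrt{\Lambda P}+7m\Lambda P\le10^{-4}m\Delta^2.\qquad∎$$

The next lemma passes from the pins to all of $\mathcal Q$. Fix a phase, and write $e_q(a)$ for the value of $e_q$ after $a$ of its rounds. Define
$$M_q(a)=\max_{0\le a'\le a}e_q(a'),\qquad W(a)=\sum_q\exp\big(M_q(a)-\theta\big).$$

**Lemma 4.5.** *Condition on the history before the phase. Outside an event of probability $e^{-\Lambda}$, the following holds. If $W(0)\le e^{-3}$ and $\|s\|_2^2\le10^{-4}m\Delta^2$ throughout the phase, then $W(a)\le1$ throughout the phase.*

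*Proof.* Call a nonnegative random variable $V$ *small* if $\Pr[V>v]\le e^{-200v}$ for all $v\ge0.05$. A small variable has $\Pr[V>0.05]\le10^{-4}$ and $\mathbb E\,e^V\le1.06$.

For each alarm, draw in advance the $P+1$ noise values that its tests might use, and let $\xi$ be their largest absolute value. Then $\Pr[\xi>v]\le2(P+1)e^{-100\Lambda v}$ and $2(P+1)\le e^\Lambda$, so $\xi$ is small.

View the alarms as independent random points $(q,y,\xi)$. For a fixed region $A$ of such triples, let $N(A)$ be the number of alarms in $A$, and let $\mu(A)$ be its mean. As $N(A)$ is a sum of independent bits, Markov's inequality for $e^{\pm N(A)}$ shows that each of
$$N(A)\le2\mu(A)+m/1000,\qquad N(A)\ge\mu(A)/2-m/1000\tag{2}$$
fails with probability at most $e^{-m/1000}=e^{-4HP}$.

*Step 1: a fixed family of regions.* A *path* of length $t\le P$ is a sequence $\omega=(u_1,v_1,\dots,u_t,v_t)$ of records. Put
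$$e^\omega_q(a)=e_q(0)+\frac1\Delta\sum_{a'\le a}\big(q(u_{a'})-q(v_{a'})\big),\qquad M^\omega_q=\max_{0\le a\le t}e_q^\omega(a),$$
and define
$$A_\omega=\{(q,y,\xi):\ y\le M_q^\omega+\xi+0.05\},$$
$$B_\omega=\{(q,y,\xi):\ \xi\le0.05,\ \ e_q(0)+0.1<y\le M_q^\omega-0.1,\ \ |y-e^\omega_q(t)|\ge0.2\}.$$
Note that $B_\omega\subseteq A_\omega$. Require the upper bound in (2) for every $A_\omega$, and the lower bound for every $B_\omega\cap B_{\omega'}$ with paths of equal length. These are at most $2(P+1)|\mathcal X|^{4P}$ conditions, so all hold except with probability $e^{-\Lambda}$.

Now fix a run that satisfies these conditions and the hypotheses of the lemma. Suppose that $t$ is the first time with $W(t)>1$, and write $M_q=M_q(t)$. Each $e_q$ moves by at most $1/\Delta$ per round. Thus $W(t)\le1.01$, and $M_q\le\theta+0.01$ for all $q$.

Draw a random path $\omega$ of length $t$ as follows. Let $v_a$ be the synthetic record of the $a$th round of the phase, and let $u_a$ be an independent uniform record from that round's batch. Let $\omega'$ be an independent copy. From here on, expectations are over these paths only. By Hoeffding's inequality,
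$$\zeta_q=\max_{a\le t}|e_q^\omega(a)-e_q(a)|$$
satisfies $\Pr[\zeta_q>v]\le2Pe^{-2v^2\Delta^2/P}$, so it is small.

*Step 2: the cap of $3m$ is not reached.* A height is at most $v$ with probability at most $e^{v-\theta}$, and $M_q^\omega\le M_q+\zeta_q$. Therefore
$$\mathbb E\,\mu(A_\omega)\le e^{0.05}(1.06)^2\,m\,W(t)\le1.2m,\qquad\text{so}\qquad\mathbb E\,N(A_\omega)\le2.5m.$$
An alarm that has rung by time $t$ has $y\le M_q+\xi$, so it lies in $A_\omega$ with probability at least $1-10^{-4}$. Hence fewer than $3m$ alarms have rung. It follows that, through time $t$, every alarm was tested at every Check until it rang.

*Step 3: many alarms lie in $B_\omega\cap B_{\omega'}$.* Say that $q$ has *risen* if $M_q\ge e_q(0)+2$. The other queries contribute at most $e^2W(0)\le1/e$ to $W(t)$. So the risen queries contribute more than $0.63$.

Suppose that $q$ has risen and that $\zeta_q\le0.05$ for both paths. Then $B_\omega\cap B_{\omega'}$ contains all triples $(q,y,\xi)$ with
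$$\xi\le0.05,\qquad M_q-1.5\le y\le M_q-0.5,\qquad|y-e_q(t)|\ge0.25.$$
These heights lie below $\theta$ and form a set of length at least $1/2$. On that set the density of a height is at least $e^{M_q-1.5-\theta}$. Thus
$$\mathbb E\,\mu(B_\omega\cap B_{\omega'})\ge(1-10^{-4})^3\cdot\tfrac12e^{-1.5}\cdot0.63\,m\ge0.07m,$$
and (2) gives $\mathbb E\,N(B_\omega\cap B_{\omega'})\ge0.034m$.

*Step 4: many pins are displaced.* Call an alarm *stretched* if it has created a pin with $|s_i|\ge0.09\Delta$ at time $t$. We claim that an alarm $(q,y,\xi)\in B_\omega$ with $\zeta_q\le0.05$ is stretched.

Such an alarm does not ring at time $0$. Since $y\le M_q-0.05$, Step 2 shows that it rings at some time $1\le a\le t$. It did not ring at time $a-1$, so
$$y-0.05\le e_q(a)\le e_q(a-1)+1/\Delta\le y+0.06.$$
Also $|e_q(t)-y|\ge0.15$. Its displacement $\Delta(e_q(t)-e_q(a))$ therefore has absolute value at least $0.09\Delta$, which proves the claim.

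For each alarm, let $p$ be the probability that it lies in $B_\omega$. By the claim, $p\le10^{-4}$ unless the alarm is stretched. If $N_*$ alarms are stretched, then
$$0.034m\le\sum p^2\le N_*+10^{-4}\sum p\le N_*+10^{-4}\cdot2.5m.$$
So $N_*\ge0.033m$, and $\|s\|_2^2\ge0.033\,(0.09)^2m\Delta^2>10^{-4}m\Delta^2$. This contradicts the hypothesis. ∎

**Theorem 4.6.** *There is an absolute constant $C$ with the following property. Suppose the solver has tolerance at most $\frac1{15}\sqrt{n_0/n}$. For every adaptively chosen stream, with probability at least $1-\beta$, PinQuery satisfies*
$$|q(D_I)-q(\hat D_I)|\le C\sqrt{n_0/|I|}\qquad\text{for all }q\in\mathcal Q\text{ and all windows }I\subseteq[n].$$

*Proof.* There are at most $2n$ phases, and $2ne^{-\Lambda}\le\beta/2$. So with probability at least $1-\beta$, the event of Lemma 4.2 holds and the implication of Lemma 4.5 holds in every phase. Lemma 4.4 then supplies the displacement hypothesis.

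The first phase of an epoch has $W(0)=e^{-3}$. If a phase ends with $W\le1$, the next phase of the epoch starts with $W(0)\le e^{-3}$, because $\theta$ grows by $3$. By induction, $e_q\le\ln k+3J\le4J$ at all times. Closure under negation gives $|e_q|\le4J$.

Consider an interval $V$ of $L$ rounds. If $L\le\Lambda J$, then $|\sum_{t\in V}g_t(q)|\le L\le\sqrt{\Lambda JL}$. Otherwise there is a scale with $L/J\le P<2L/J$. The interval meets at most two of its epochs, so the sum is a signed combination of at most three prefix sums of epochs. Hence
$$\Big|\sum_{t\in V}g_t(q)\Big|\le12J\Delta=O\big(\sqrt{\Lambda JL}\big).$$

A window $I$ consists of $L\le|I|/b$ whole batches and at most $\min(2b,|I|)\le\sqrt{2b|I|}$ other positions. Its total error is $O(b\sqrt{\Lambda JL}+\sqrt{b|I|})=O(\sqrt{n_0|I|})$. Dividing by $|I|$ finishes the proof. ∎

**Remark 4.7.** Substituting the parameters, the error on $I$ is
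$$O\left(\frac{\log^{1/4}\frac{|\mathcal X|n}{\beta\delta}\;\log^{3/4}\frac{4kn}\beta\;\log^{1/4}\frac1\delta\;\log\frac{4n}\beta}{\sqrt{\varepsilon|I|}}\right).$$
Let $\alpha=C\sqrt{n_0/n}$ be the bound for the whole stream. There are $T=O(\Lambda J/\alpha^2)$ solver calls, each with at most $\sum_P3m=O(\Lambda H/\alpha^2)$ nonzero weights. The remaining work is $O(nk)$ query evaluations and $k\cdot\mathrm{poly}(n,H)$ arithmetic and sampling operations.

**Remark 4.8.** An online generator yields an offline mechanism for $N$ records: place them in a window and fill the other positions with a fixed record. For small $\alpha$, and $d$ sufficiently large compared with $\log(1/\alpha)$, Bun, Ullman and Vadhan [BUV14] give $\mathrm{poly}(d,1/\alpha)$ counting queries on $\{0,1\}^d$ with the following property. Error $\alpha$ under $(1,o(1/N))$-privacy requires $N\ge\sqrt d/\alpha^2$, up to logarithmic factors. So the dependence $\log^{1/4}|\mathcal X|/\sqrt{|I|}$ is optimal up to such factors.

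## 5 Case study: 3-way marginals

Let $\mathcal X=\{0,1\}^d$, and let $\mathcal Q$ contain the conjunctions of three attributes and their negations. After negative weights are moved to negated queries, each solver call is a weighted constraint satisfaction problem. The integer program of [GGHRW14] applies with the weights as objective coefficients.

Ignoring logarithmic factors, DualQuery reaches error $\alpha$ with $\sqrt d/(\varepsilon\alpha^3)$ records. DQRS needs $\sqrt d/(\varepsilon\alpha^{5/2})$, and sepFEM needs $d^{5/4}/(\varepsilon\alpha^2)$. These guarantees concern one database known in advance. PinQuery reaches error $\alpha$ on every window of at least $\sqrt d/(\varepsilon\alpha^2)$ records, for all $\alpha$ at once. The same bound holds for parities of any constant order.

## 6 Case study: Pure privacy

We now show that accurate estimates of past windows are enough to drive an online generator, even if their errors are adversarial. Keep $\Lambda$ and $J$ as before, and let $b$ be arbitrary. A *dyadic interval* has the form $\{i2^j+1,\dots,(i+1)2^j\}$.

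**Theorem 6.1.** *Suppose that at the end of each dyadic interval $U\subseteq[T]$ we receive, for every $q$, an estimate of $\sum_{t\in U}q(D_t)$ with error at most $\sqrt{|U|}$. There is an online generator that uses only these estimates and one solver call of tolerance $1/\sqrt T$ per round, and achieves*
$$|q(D_I)-q(\hat D_I)|=O\big(J^2\sqrt{b/|I|}\big)\qquad\text{for all }q\text{ and all windows }I.$$

Accuracy on short intervals makes the weights vary slowly, and slowly varying weights are insensitive to the estimation errors. The summation over dyadic scales is modeled on Young's integral [You36].

*Proof.* Let $K=10^5J^2$. Let $\mathcal V$ be the set of dyadic intervals that meet $[T]$ and have length $L$ with $K^2\le L<2T$. There are at most $n$ of them.

For $V\in\mathcal V$ and $q\in\mathcal Q$, number the rounds of $V$ from $1$, and let $E(a)$ be the sum of the first $a$ payoffs of $q$. Suppressing the pair $(V,q)$ from the notation, put
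$$\eta=\frac J{K\sqrt L},\qquad\kappa=\frac JL,\qquad\psi_a=\exp(\eta E(a)-\kappa a).$$
The synthetic records are known, so the binary expansion of $a$ gives an estimate $\tilde E(a)$. In its $a$th round, $V$ adds the weight $\eta\exp(\eta\tilde E(a-1)-\kappa(a-1))$ to $q$. The generator calls the solver on the total weights.

Write this weight as $\eta\phi_a\psi_{a-1}$. Since $|\tilde E-E|\le2.5\sqrt L$, we have $\frac12\le\phi_a\le2$. The intervals that make up $[1,a-1]$ are the left siblings of the dyadic intervals $U\subsetneq V$ that contain $a$ and are right children. Adding their errors from largest interval to smallest and telescoping gives
$$\phi_a=1+\sum_{U\ni a}c_U,\qquad|c_U|\le2\eta\sqrt{|U|},$$
where $c_U$ does not depend on $a$. Over any family of intervals $U$ of distinct lengths, the $|c_U|$ sum to at most $5J/K$.

Let $\tau=1/\sqrt T$. The parameters satisfy $2\eta^2+2\kappa^2+\eta\tau\le\kappa/2$. So a round with payoff $g$ has
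$$\psi_a-\psi_{a-1}\le\psi_{a-1}\big(\eta(g-\tau)-\kappa/2\big).$$
Multiply by $\phi_a$, sum, and apply (1). Writing $t$ for the number of completed rounds of $V$ and $S=\sum_{a\le t}\psi_{a-1}$, we get at every moment
$$\sum_{V,q}\Big[\sum_{a\le t}\phi_a(\psi_a-\psi_{a-1})+\frac{\kappa S}4\Big]\le0.\tag{3}$$

We prove by induction on the rounds that every $\psi_a$ is at most $e^J$. This bound and closure under negation give $|E(a)|\le2K\sqrt L$. Then every completed interval of $\ell$ rounds has payoff sum at most $9K\sqrt\ell$ in absolute value. Indeed, this is trivial for $\ell\le K^2$. A longer interval is covered by at most two members of $\mathcal V$ of length below $2\ell$, so its sum combines at most three prefix sums.

After one more round, the interval bound still holds with $10K$ in place of $9K$. Hence
$$|\ln\psi_a-\ln\psi_{a'}|\le11J\sqrt{|a-a'|/L}\qquad(0\le a,a'\le t).\tag{4}$$
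Let $\ell_0$ be the largest power of two not exceeding $L/(11J)^2$. By (4), $\psi$ changes by a factor of at most $e$ over $\ell_0$ rounds. Let $\partial_U$ be the change of $\psi$ across $U\cap[1,t]$, so that
$$\sum_{a\le t}\phi_a(\psi_a-\psi_{a-1})=\psi_t-1+\sum_Uc_U\partial_U.$$
We bound $\sum|c_U\partial_U|$ over three kinds of intervals $U$ that meet $[1,t]$.

- *Complete intervals with $|U|\le\ell_0$.* By (4), $|\partial_U|\le11eJ(|U|L)^{-1/2}\sum_{a\in U}\psi_{a-1}$. Each length contributes at most $60(J/K)\kappa S$, and there are at most $J$ lengths.
- *Incomplete intervals with $|U|\le\ell_0$.* There is at most one of each length, and $|\partial_U|\le2\psi_t$. They contribute at most $10(J/K)\psi_t$.
- *Intervals with $|U|>\ell_0$.* Bound $|\partial_U|$ by the sum of $\psi$ at its two endpoints. Each endpoint is $0$, $t$ or a positive multiple $p$ of $\ell_0$, and has total coefficient at most $10J/K$. Also $\psi_p\le(e/\ell_0)\sum_{p-\ell_0<a\le p}\psi_{a-1}$ and $e/\ell_0\le660J\kappa$. They contribute at most $10(J/K)(1+\psi_t+660J\kappa S)$.

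Since $K=10^5J^2$, the total is at most $\kappa S/4+\psi_t/2+1$. Now (3) gives $\sum_{V,q}(\psi_t/2-2)\le0$. So every $\psi_t$ is at most $4kn\le e^J$, which closes the induction. We pass from rounds to windows as in Theorem 4.6. ∎

Fitzsimons [Fit26] proves that any $k$ bounded linear queries on $N$ records have an $\varepsilon$-private mechanism with expected maximum error $O(\sqrt{\log(2|\mathcal X|)\log(2k)/(\varepsilon N)})$.

**Corollary 6.2.** *For streams fixed in advance, there is an $(\varepsilon,0)$-private online generator that, with probability at least $1-\beta$, has error*
$$O\left(\Lambda J^2\sqrt{\frac{\log(2|\mathcal X|)\log(2k)}{\varepsilon|I|}}\right)$$
*for every query and every window $I$.*

*Proof.* On each dyadic interval of batches, run that mechanism $8\Lambda$ times with budget $\varepsilon/(8\Lambda^2)$, and take coordinatewise medians. A record takes part in at most $8\Lambda^2$ runs, so the estimates are jointly $\varepsilon$-private.

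By the inequalities of Markov and Hoeffding, a majority of the runs on an interval have at most four times the expected error, except with probability $e^{-\Lambda}$. There are at most $2n$ intervals. So for a suitable $b=O(\Lambda^2\log(2|\mathcal X|)\log(2k)/\varepsilon)$, the hypothesis of Theorem 6.1 holds with probability at least $1-\beta$. The generator is post-processing of the estimates. ∎

## 7 Discussion and conclusion

The dual approach to query release reaches near-optimal error online and on all windows at once, while asking little more of the solver than DualQuery does. In the worst case, fixing synthetic records in advance costs only logarithmic factors, under both approximate and pure privacy.

Some gaps remain. Theorem 4.6 exceeds the best offline bound [HR10] by a factor $\tilde O(\log^{1/4}k)$. Corollary 6.2 inherits the running time of its offline mechanism, so we do not claim that a solver makes it efficient. Finally, our constants were chosen to keep the proofs short and are too large for direct use. We have not evaluated PinQuery experimentally.
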